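# Robust Distinct Elements as a Difference of Two Distinct Counts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

D. Chen and Zhang (SIGMOD 2016) proved that the number of entities in a well-shaped stream of points in a constant dimensional Euclidean space can be $(1+\epsilon)$-approximated with $O(1/\epsilon^2)$ words and $O(1)$ time per item. We give a short, self-contained proof. The number of entities is *exactly* the difference between the numbers of distinct elements in two ordinary streams of grid cells, and neither number exceeds it by more than a constant factor. Two noise-free counters and a subtraction therefore suffice. The same identity recovers their result for dimension $d$ and separation ratio at least $d^{3/2}$.

## 1. INTRODUCTION

In the robust distinct elements problem, points arrive one at a time, nearby points stand for the same entity, and we must count the entities in one pass with little memory. D. Chen and Zhang [6] introduced the problem and solved it with a sampling scheme designed for the purpose. We ask whether such a scheme is needed:

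> *Can the entities in a noisy stream be counted by algorithms that know nothing about noise?*

For well-shaped data in constant dimension, they can.

**Motivation.** The obvious reduction would give all points of an entity the same name. As explained in [6], a small-space algorithm cannot expect to have such a naming function. We instead let an entity produce several names in each of two streams, and arrange that it produces exactly one more in the first than in the second.

**Problem Definition.** We use the definitions of [6], with the distance threshold scaled to $1$.

**Definition 1 (Robust $F_0$).** *For a finite $S\subset\mathbb R^d$, $F_0(S)$ is the least number of sets of diameter at most $1$ into which $S$ can be partitioned.*

**Definition 2 (Well-shaped dataset).** *$S$ is $(1,\beta)$-sparse if every distance between its points is at most $1$ or greater than $\beta$. It is well-shaped if this holds for some $\beta\ge2$.*

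In a well-shaped set, being within distance $1$ is an equivalence relation, by the triangle inequality. Its classes are called *groups*. Each group has diameter at most $1$, and each subset of diameter at most $1$ lies in one group. Thus $F_0(S)$ is the number of groups.

**Our Contributions.**

1. We reprove the main theorem of [6] (Theorem 1 there and here), with the same hypotheses and success probability, and with worst-case bounds on space and update time. Noise is handled by one deterministic identity, Lemma 1. The remaining ingredient is a standard noise-free counter, which we prove in full (Section 2.1).
2. Any other counter can be substituted. With the optimal one, the space becomes $O(1/\epsilon^2+\log u)$ *bits*, where $u$ is the number of grid cells and coordinates have $O(\log u)$ bits (Corollary 1).
3. For $(1,\beta)$-sparse data in $\mathbb R^d$ with $d\ge2$ and $\beta\ge d^{3/2}$, the identity gives Theorem 2 of [6] with $O(d+1/\epsilon^2)$ words in place of $O(d/\epsilon^2)$ (Section 2.2).

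We do not treat the extensions in [6] to ambiguous data and to locality sensitive hashing.

**Related Work.** The proof in [6] gives each occupied cell a fractional weight. It samples cells at a rate steered by the noise-free algorithm of Kane, Nelson and Woodruff [8], stores points around the sampled cells, and reconstructs the weights. It then bounds the sample size, the variance of the weights and the number of stored points.

The closest work, and the simplest earlier route that we know, is by J. Chen and Zhang [7]. They represent each group by its first point to obtain a distinct sampler, and derive an $F_0$ estimator from it. This removes the weights. Their algorithm still maintains accepted and rejected representatives under a changing sampling rate, and it needs a separate concentration argument for the rejected ones. The sampler is analyzed with $\Theta(\log m)$-wise independent hashing and $O(\log m)$ time per point, where $m$ is the stream length.

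In both proofs the geometry enters the probabilistic analysis. Here it does not. We store no points, never compare a point with an earlier one, and use randomness in Theorem 1 only inside the noise-free counter. Later papers study general metrics [11], frequency moments [9] and high dimensional data with nearly orthogonal clusters [10].

Several ingredients are borrowed. Counting classes by their least members is folklore, and [7] does so in arrival order; we use a fixed order on cells. Cancelling the multiple counting of objects that span several cells by a subtraction is the idea of Euler histograms [2], which treat convex objects that are given whole. Our counter is the $k$-minimum-values estimator of Bar-Yossef et al. [1], who also use short fingerprints. Its constant update time comes from buffering and selection, as in [3]. We have not found the reduction of Lemma 1 in earlier work.

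**Preliminaries.** Write $[t]=\{1,\dots,t\}$ and $n=F_0(S)$, and let $0<\epsilon<1$. A $(1+\epsilon)$-approximation of $n$ is a number within $\epsilon n$ of $n$.

As in [6], coordinates lie in a known bounded range, and the primes used for hashing are fixed in advance. A coordinate, the number $1/\epsilon$ and an upper bound on $m$ each fit in $O(1)$ words. Arithmetic on words takes constant time.

Theorem 1 uses only Chebyshev's inequality, radix sort, and the fact that the $k$ smallest of $r$ numbers can be found deterministically in $O(r)$ time and space [4].

## 2. WELL-SHAPED DATASETS IN THE EUCLIDEAN SPACE

### 2.1 Constant Dimensions

Fix $d$. Partition $\mathbb R^d$ into half-open cubes of side $1/d$, called *cells*, and order them lexicographically. Each cell has diameter at most $1$. Only cells within distance $1$ of the coordinate range matter, and we number these $1,\dots,u$. Let $\mathrm{cell}(p)$ be the cell containing $p$, and let

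$$N(p)=\Big\{C:\ \inf_{x\in C}\|p-x\|\le1\Big\}$$

be the set of cells near $p$.

#### 2.1.1 The Algorithm

**The Idea.** Call the least cell occupied by a group its *leading cell*. Each point $p$ crosses out the cells near it that come after its own. Let $B$ be the set of crossed-out cells, and let $A$ be the set of cells that are crossed out or occupied:

$$B=\bigcup_{p\in S}\{C\in N(p): C>\mathrm{cell}(p)\},\qquad A=B\cup\{\mathrm{cell}(p):p\in S\}. \tag{1}$$

The occupied cells that are never crossed out will be exactly the leading cells. Empty cells may be crossed out too, but they lie in both sets and cancel in $|A|-|B|$.

For example, take the group $\{0.7,\,1.2\}$ on the line, and give the cell $[i,i+1)$ the name $i$. Then $B=\{1,2\}$ and $A=\{0,1,2\}$.

**Algorithm 1: Robust $F_0$ by Subtraction**

1. Start two noise-free distinct elements counters, $\mathsf A$ and $\mathsf B$.
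2. When $p$ arrives, insert $\mathrm{cell}(p)$ into $\mathsf A$. Insert every $C\in N(p)$ with $C>\mathrm{cell}(p)$ into both counters.
3. Output the estimate of $\mathsf A$ minus the estimate of $\mathsf B$.

#### 2.1.2 The Analysis

**Correctness.** The two counters see exactly the sets $A$ and $B$.

**Lemma 1.** *If $S$ is $(1,\beta)$-sparse with $\beta\ge2$, and all cells have diameter at most $\beta-1$, then $|A|-|B|=F_0(S)$.*

*Proof.* For $p,q\in S$,

$$\mathrm{cell}(q)\in N(p)\iff p\text{ and }q\text{ are in the same group}. \tag{2}$$

Indeed, the right side means $\|p-q\|\le1$, which implies the left side. The left side gives $\|p-q\|\le1+(\beta-1)=\beta$, and hence $\|p-q\|\le1$ by sparsity.

By (1) and (2), $\mathrm{cell}(q)\in B$ if and only if some point in the group of $q$ occupies a smaller cell. So $A\setminus B$ is the set of leading cells. By (2), different groups never share a cell, so there are $F_0(S)$ leading cells. Finally, $B\subseteq A$. ∎

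The subtraction is stable because both terms are $O(n)$. A group $G$ lies in a closed axis-parallel unit cube. Let $Q_G$ be the concentric closed cube of side $3$. For $p\in G$, the closure of every cell in $N(p)$ meets $Q_G$. At most $K=(3d+2)^d$ cells have this property, so

$$|B|\le|A|\le Kn. \tag{3}$$

Run the counters with relative error $\eta=\epsilon/(2K)$. If both succeed, then by Lemma 1 the output differs from $n$ by at most

$$\eta\,(|A|+|B|)\le\epsilon n. \tag{4}$$

**The Noise-Free Counter.** This completes the treatment of noise. A reader who grants the counter of [8], as [6] does, may skip the next lemma. We include it so that the proof relies on no streaming result.

**Lemma 2.** *For $0<\eta<1$, the number $D$ of distinct elements in a stream over $[u]$ can be $(1+\eta)$-approximated with probability $0.98$, using $O(1/\eta^2)$ words, $O(1)$ worst-case time per item, and one final step of $O(1/\eta^2)$ time.*

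*Proof.* Let $k=\lceil200/\eta^2\rceil$ and let $P\in[u,2u]$ be prime. Following [5], put $h(x)=1+((ax+b)\bmod P)$, where $a\ne0$ and $b$ are independent uniform residues. Then $h$ permutes $[P]$. It sends two distinct elements to a uniform pair of distinct elements, since each such pair of images determines $(a,b)$.

Let $M$ consist of the $\min(k,D)$ smallest distinct hash values of the stream. If $|M|<k$, output $|M|$, which is exact. Otherwise output $kP/\max M$.

*Accuracy.* Suppose $D\ge k$. For $0\le t\le P$, let $Y_t$ count the distinct elements with hash value at most $t$. It is a sum of indicators with nonpositive covariances, so $\mathbf{Var}[Y_t]\le\mathbf E[Y_t]=D\lfloor t\rfloor/P$.

- An output above $(1+\eta)D$ forces $Y_t\ge k$ for $t=\frac{kP}{(1+\eta)D}$. Here $\mathbf E[Y_t]\le\frac k{1+\eta}$.
- An output below $(1-\eta)D$ forces $t<P$ and $Y_t\le k-1$ for $t=\frac{kP}{(1-\eta)D}$. Here $\frac k{1-\eta}-1\le\mathbf E[Y_t]\le\frac k{1-\eta}$, because $D\le P$.

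In the respective cases, $Y_t$ deviates from its mean by at least $\frac{\eta k}{1\pm\eta}$ and has variance at most $\frac{k}{1\pm\eta}$. By Chebyshev's inequality, the two events have total probability at most $\frac{1+\eta}{\eta^2k}+\frac{1-\eta}{\eta^2k}\le0.01$.

*Finding $M$.* Give a value $y$ the fingerprint $h'(y)\bmod k^3$, where $h'$ is an independent copy of $h$. Two distinct values share a fingerprint with probability at most $1/k^3$. So with probability at least $1-1/k\ge0.99$, the fingerprints of $M$ are distinct. Assume that they are.

Keep a list $L$, initially empty. After each block of $k$ items, and at the end of the stream, do the following:

1. Append the hash values of the block to $L$, and radix sort $L$ by fingerprint in three passes of base $k$.
2. For each fingerprint, keep only one copy of its smallest value.
3. If more than $k$ values remain, keep the $k$ smallest.

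A value $y\in M$ is never lost. Every smaller value of the stream is in $M$, so there are fewer than $k$ of them and none has the fingerprint of $y$. At the end $L\supseteq M$ and $|L|\le\min(k,D)$, so $L=M$.

The three steps take $O(k)$ time and space. We spread them over the arrival of the next block, which is held in a second buffer, at $O(1)$ operations per item. At the end, $O(k)$ work remains. ∎

**Space and Time Complexities.** The two counters use $O(1/\eta^2)=O(1/\epsilon^2)$ words. To list $N(p)$ we test the $O(1)$ cells whose indices differ from those of $\mathrm{cell}(p)$ by at most $d+1$ in each coordinate. Each point therefore costs $O(1)$ time. Both counters succeed with probability at least $0.96$, and then (4) applies. This proves the theorem.

**Theorem 1.** *Fix $d$, and let $S\subset\mathbb R^d$ be well-shaped. In one pass, Algorithm 1 computes a $(1+\epsilon)$-approximation of $F_0(S)$ with probability at least $0.96$. In the worst case it uses $O(1/\epsilon^2)$ words and $O(1)$ processing time per item.*

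*Remark.* Like Algorithm 4 of [6], our algorithm ends with a step of $O(1/\epsilon^2)$ time. This step can be charged to the items even when the stream is short. If a counter has received only $r<k$ items, replace $k$ by $\min(k,r+100)$ before processing its only block. It then returns the exact count with probability at least $0.99$, in $O(r+1)$ time.

**Other Counters.** Kane, Nelson and Woodruff [8] give a $(1+\eta)$-approximate counter over $[u]$ with success probability $2/3$. It uses $O(1/\eta^2+\log u)$ bits and has $O(1)$ worst-case update and reporting time. The median of a constant number of copies succeeds with probability $0.98$, so it can replace Lemma 2.

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose that coordinates have $O(\log u)$ bits. Then the same guarantee holds with $O(1/\epsilon^2+\log u)$ bits of space and $O(1)$ worst-case update and reporting time.*

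This is the optimal bound for noise-free streams [8], so it removes the logarithmic gap noted in [6].

### 2.2 High Dimensions

Now let $d\ge2$ be arbitrary, and let $S$ be $(1,\beta)$-sparse with $\beta\ge d^{3/2}$. As in [6], we use a coarse random grid. The cells have side $d-1$, and each axis is shifted by an independent uniform integer in $\{0,\dots,d-2\}$. A cell has diameter $(d-1)\sqrt d\le\beta-1$, so Lemma 1 holds for every shift.

**Correctness.** We need a replacement for (3). Let $M_G$ be the number of cells whose closure meets $Q_G$. The projection of $Q_G$ on an axis contains at most four integers, and each is a grid boundary with probability $1/(d-1)$. By independence,

$$\mathbf E[M_G]\le\Big(1+\frac4{d-1}\Big)^d\le e^8.$$

We have $|A|\le\sum_GM_G$, and $|N(p)|\le M_G$ for $p\in G$. Put $K=100e^8$, and let $p_1,\dots,p_m$ be the stream. By Markov's inequality, with probability at least $0.98$,

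$$|A|\le Kn\qquad\text{and}\qquad\sum_{i=1}^m|N(p_i)|\le Km. \tag{5}$$

Fix a shift for which (5) holds.

A cell is now indexed by a vector $x\in\mathbb Z^d$, which we shorten just before inserting it into a counter. Take an $O(1)$-word prime $u$ that exceeds both $100(Km)^2$ and the range of each index coordinate. Rename $x$ as $1+(\sum_ic_ix_i\bmod u)$, where the $c_i$ are independent uniform residues. Two distinct cells get the same name with probability $1/u$. Hence the renaming is injective on $A$ with probability at least $0.99$.

By Lemma 2 and (4), the output is then correct with overall probability at least $1-0.02-0.01-0.04>0.9$.

**Space and Time Complexities.** The squared distance from $p$ to a cell is a sum of one term per coordinate. We list $N(p)$ by depth-first search over the coordinates, abandoning a branch when its partial sum exceeds $1$. Each coordinate offers $O(1)$ choices. Every surviving branch extends to a cell of $N(p)$, by following $\mathrm{cell}(p)$ in the remaining coordinates.

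Listing, comparing and renaming these cells thus takes $O(d\,|N(p)|)$ time, which sums to $O(dm)$ by (5). The search, the shift and the $c_i$ occupy $O(d)$ words.

**Theorem 2.** *Let $d\ge2$, and let $S\subset\mathbb R^d$ be $(1,\beta)$-sparse with $\beta\ge d^{3/2}$. There is a one-pass algorithm using $O(d+1/\epsilon^2)$ words that, with probability at least $0.9$, outputs a $(1+\epsilon)$-approximation of $F_0(S)$ and spends amortized $O(d)$ time per item.*

## 3. CONCLUSION

For well-shaped data in constant dimension, robust distinct counting reduces deterministically to two instances of ordinary distinct counting. The cells that a point generates depend on that point alone. The reduction therefore also supports deleting points or merging streams whenever the counters do, provided that the final dataset is well-shaped. It would be interesting to know whether a similar identity is useful in high dimension at a constant separation ratio, where our bound on $|A|/n$ grows at least exponentially with $d$.
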